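# On the Optimal Binned Calibration Error of Realizable Class-wise Temperature Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class-wise temperature scaling (CTS) fits one temperature for each of $K$ predicted classes. Zhao, Chen and Oymak bounded its excess loss from $n$ validation samples by roughly $\sqrt{K/n}$. We determine how far this rate can be improved for the expected calibration error (ECE) with $M\ge4$ equal-width bins. Suppose that $n\ge K$, that the temperature range is wide enough, and that the problem is realizable, meaning that some class-wise temperatures give the true label distribution. For fixed $M$, the minimax ECE is then $\Theta(K/n+1/\sqrt n)$. In contrast, likelihood fitting and every method that calibrates the classes separately have worst-case ECE $\Omega(\sqrt{K/n})$. We also find the joint dependence on $n$, $K$, $M$ and the heterogeneity of the classes, up to a factor $\sqrt{\log M}$ in one term. Without realizability, no CTS rule has worst-case excess ECE below order $\sqrt{K/n}$.

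## 1 Introduction

Decisions based on a classifier often depend on its confidence, so that confidence should match its accuracy. Temperature scaling [2] corrects a mismatch with a single parameter. When data quality differs across classes, some classes may be over-confident and others under-confident. Zhao, Chen and Oymak [1] therefore proposed one temperature per predicted class, fitted by minimizing the negative log-likelihood (NLL).

For bounded Lipschitz losses, their Theorem 4.1 gives an excess risk of about $\sqrt{K/n}$, so about $K/\varepsilon^2$ samples suffice for error $\varepsilon$. Their experiments contain a further observation. A single temperature sometimes has *lower* ECE than CTS, because errors of different classes cancel within a confidence bin. We ask how much a class-wise method can gain by arranging this cancellation deliberately.

Our results assume $n\ge K$. The lower bounds also assume $M\ge4$ and the range condition (3.1). Let $\gamma$ be the radius of the set of true scaling parameters, multiplied by the bound on the logits.

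* **Limits of class-wise calibration.** For realizable problems and fixed $M$, the minimax ECE has order
$$\frac1{\sqrt n}+\sqrt{\frac Kn}\,\min\Big\{\gamma,\sqrt{\frac Kn}\Big\}.$$
The NLL fit has worst-case ECE at least of order $\min\{\gamma,\sqrt{K/n}\}$, however its regularization is tuned. It thus misses the class-dependent term by a factor $\sqrt{n/K}$. Methods that treat the classes separately incur $\sqrt{K/n}$ even when $\gamma=0$.

* **Calibration with deliberate cancellation.** We give an algorithm that attains this rate and returns an ordinary vector of temperatures. On every realizable problem, its unconstrained version has ECE $O(K/n+\sqrt{M/n})$ and average class-wise error $O(\sqrt{K/n})$. The constants are absolute. No bound on the logits, smoothness of their distribution, or balance between classes is needed.

### 1.1 Related Works

Bounding calibration error by the square root of an excess risk [3] leads to rates of order $\sqrt{K/n}$. The closest precedent for a faster rate is due to Bai et al. [4]. They show that well-specified logistic regression in dimension $d$ has calibration error $\Theta(d/n)$, for Gaussian inputs in a proportional limit. Our bounds hold at finite sample sizes for all input distributions. At that level of generality, the likelihood fit of CTS provably lacks the fast rate.

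Scaling-binning [5] and top-label histogram binning [6] replace confidences by bin averages. Recent work finds optimal rates for online recalibration [7], multicalibration [8, 11], calibrated multiaccuracy [9], and the Brier risk of recalibrating many tasks [10]. In these works the output need not be a temperature scaling. Some such requirement, or an accuracy requirement, is essential, because a constant confidence already achieves ECE $O(1/\sqrt n)$. We are not aware of an earlier minimax rate for the ECE of CTS.

Our algorithm follows the template of Noarov and Roth [11]: localize on one sample, play an online game on another, and round independently. The game comes from approachability and forecast hedging [12, 13]. Those methods choose a prediction for each input or round. Here one number determines, nonlinearly, the predictions for a whole class. Our main new tool is a linearization of the softmax whose error is controlled by the observed likelihood. We also use proximal online gradient descent [14], the confidence-matching temperature of [15], and, in one lower bound, the $\ell_1$ argument for expanders from [16].

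## 2 Problem Setup

We identify an input with its logit vector $X\in\mathbb R^K$, where $K\ge2$. The label is $Y\in\{1,\dots,K\}$. The prediction is $\hat Y=\arg\max_jX_j$, with a fixed tie-breaking rule. For a scaling parameter $\alpha$ (an inverse temperature), put
$$f_\alpha(x)=\mathrm{sftmx}(\alpha x),\qquad p_\alpha(x)=f_\alpha(x)_{\hat Y}.$$
A vector $\boldsymbol\alpha=(\alpha_k)_{k=1}^K$ gives the confidence $\hat P=p_{\alpha_{\hat Y}}(X)$. We write $\pi_k=\mathbb P(\hat Y=k)$, and $\mathbb E_k$ for expectation given $\hat Y=k$.

**Calibration error.** Let $B_i=((i-1)/M,\,i/M]$, with $0$ added to $B_1$. The population binned error is
$$\mathrm{ECE}(\boldsymbol\alpha)=\sum_{i=1}^M\Big|\mathbb E\big[(\hat P-\mathbf 1\{Y=\hat Y\})\,\mathbf 1\{\hat P\in B_i\}\big]\Big|.$$

**Definition 2.1 (Realizable problems).** Fix $0<\alpha_+<\infty$, $L>0$ and $\Gamma\in[0,\infty]$. The family $\mathcal P_\Gamma$ consists of all distributions such that $\|X\|_2\le L$ and
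$$\mathbb P(Y=j\mid X)=f_{\theta_{\hat Y}}(X)_j$$
for some $\boldsymbol\theta\in[0,\alpha_+]^K$ with $\max_k\theta_k-\min_k\theta_k\le2\Gamma$. We set $\gamma=\Gamma L$.

The parameter $\Gamma$ is the multi-task radius of [1], whose experiments use $\Gamma=\infty$. For realizable problems we also consider
$$\mathrm{Err}(\boldsymbol\alpha)=\sum_k\pi_k\,\mathbb E_k|p_{\alpha_k}-p_{\theta_k}|.$$
This error allows no cancellation. It bounds the ECE, the unbinned ECE, and the $\pi$-weighted average of the class-wise ECEs.

A *rule* is a possibly randomized map from $n$ i.i.d. validation samples to a vector $\hat{\boldsymbol\alpha}\in[0,\alpha_+]^K$. The samples with $\hat Y=k$ form the set $\mathcal S_k$. The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, are absolute.

## 3 Theoretical Insights into ECE and Heterogeneity

Throughout this section we assume
$$n\ge K,\qquad M\ge4,\qquad \alpha_+L\ge\log K+3.\tag{3.1}$$
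The last condition lets the classifier express high confidence among $K$ classes.

### 3.1 The Role of Classes and Bins

Define
$$R_M=\frac1{\sqrt n}+\sqrt{\frac Kn}\min\Big\{\gamma,\sqrt{\frac Kn}\Big\}+\min\Big\{\gamma,\sqrt{\frac{\min\{K,M\}}n}\Big\}.$$

**Theorem 3.1.** Under (3.1), for every rule there is a distribution in $\mathcal P_\Gamma$ on which
$$\mathbb E\,\mathrm{ECE}(\hat{\boldsymbol\alpha})\ge c\,R_{M/\log M}.$$

Theorem 4.1 gives the upper bound $CR_M$. The first term is the cost of learning one shared temperature. The second arises because the temperature error of a class can be correlated with an undetectable perturbation of its inputs. The product of the two has the same sign in every class and cannot cancel. The third appears when there are enough bins to keep the classes apart.

### 3.2 The Role of the Fitting Method

Call a rule an *NLL fit* if each $\hat\alpha_k$ minimizes the NLL on $\mathcal S_k$ over a closed interval common to all classes. The interval may depend on the whole sample. This covers the NLL version of CTS in [1] with any data-dependent regularization.

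Call a method *separable* if its confidence function for class $k$ depends only on $\mathcal S_k$ and on randomness independent of the data. It need not output a temperature scaling. Class-by-class Platt scaling, isotonic regression and histogram binning are all separable.

**Theorem 3.2.** Assume (3.1).

(a) If $K\ge3$, there is a distribution in $\mathcal P_\Gamma$ on which every NLL fit has $\mathbb E\,\mathrm{ECE}\ge c\min\{\gamma,\sqrt{K/n}\}$.

(b) Every separable method has $\mathbb E\,\mathrm{ECE}\ge c\sqrt{K/n}$ on some distribution in $\mathcal P_0$.

Both examples place the true accuracy at or near a bin boundary. The boundary then sorts the classes by the signs of their errors. A single temperature achieves $O(1/\sqrt n)$ on $\mathcal P_0$, so part (b) is a worst-case counterpart of the experimental observation in [1].

### 3.3 The Role of Realizability

**Theorem 3.3.** Under (3.1), for every rule there is a distribution with $\|X\|_2\le L$ on which
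$$\mathbb E\,\mathrm{ECE}(\hat{\boldsymbol\alpha})-\inf_{\boldsymbol\alpha\in[0,\alpha_+]^K}\mathrm{ECE}(\boldsymbol\alpha)\ge c\sqrt{K/n}.$$
The distribution is realizable except on at most one class, which has probability $O(\sqrt{K/n})$.

Thus a faster rate requires an assumption on the labels.

## 4 Approach for Optimal Class-wise Calibration

Algorithm 1 uses two halves of the validation set. In its description, $n$ denotes the size of each half. The first half localizes the temperatures. On the second half, one weight per bin tracks whether that bin has been over- or under-confident, and every class responds to the same weights.

---

**Algorithm 1: Coupled Class-wise Temperature Scaling**

**Inputs:** two samples of size $n$, and $M,\alpha_+,\Gamma>0,\gamma=\Gamma L$. Set $\zeta=\sqrt{M/n}$.

**1. Localize on the first sample.** Let $\tilde\alpha$ be the smallest shared parameter in $[0,\alpha_+]$ whose average confidence is at least the empirical accuracy, or $\alpha_+$ if there is none.

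Put $N_k=|\mathcal S_k|+1$. Let $\Delta_k(\alpha)$ be the summed NLL on $\mathcal S_k$ minus its minimum over $[0,\alpha_+]$, and put $V_k=\max\{1,\Delta_k\}$. Define:

| | Large class: $N_k\gamma^2>1$ | Small class: $N_k\gamma^2\le1$ |
|---|---|---|
| Domain $I_k$ | $[0,\alpha_+]$ | $[0,\alpha_+]\cap[\tilde\alpha-2\Gamma,\tilde\alpha+2\Gamma]$ |
| Interval $[a_k,b_k]$ | $\{\Delta_k\le1\}$ | $I_k$ |
| Penalty $\psi_k$ | $(18/N_k+\zeta)V_k^2$ | $0$ |
| Step $\eta_k$ | $(b_k-a_k)^2$ | $(b_k-a_k)^2/(\gamma\sqrt{N_k})$ |
| Start $\alpha_k^1$ | a minimizer of $\Delta_k$ | $\tilde\alpha$ |

Let $d_k(x)=(p_{b_k}(x)-p_{a_k}(x))/(b_k-a_k)$.

**2. Couple on the second sample.** Start from $w^1=0\in\mathbb R^M$. At step $t=1,\dots,n$, let $k=\hat Y_t$, and let $B_i$ be the bin containing $p_{\alpha_k^t}(X_t)$. Set
$$r_t=\big(p_{\alpha^t_k}(X_t)-\mathbf 1\{Y_t=k\}\big)e_i,\qquad w^{t+1}=\mathrm{clip}_{[-1,1]^M}(w^t+\zeta r_t),$$
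$$\alpha_k^{t+1}=\arg\min_{\alpha\in I_k}\Big\{w_i^t\,d_k(X_t)\,\alpha+2\psi_k(\alpha)+\frac{(\alpha-\alpha_k^t)^2}{2\eta_k}\Big\}.$$
The other classes keep their parameters.

**3. Round.** Draw $t_1,\dots,t_K$ independently and uniformly from $\{1,\dots,n\}$. Output $\hat\alpha_k=\alpha_k^{t_k}$.

---

Each update is a scalar convex problem. The output is a single CTS model, so prediction involves no randomness.

**Theorem 4.1.** Let $n\ge K$ and $M\ge1$.

(a) There is a rule, depending on $M,\alpha_+,\Gamma,L$, with $\mathbb E\,\mathrm{ECE}(\hat{\boldsymbol\alpha})\le CR_M$ on all of $\mathcal P_\Gamma$.

(b) With $\Gamma=\infty$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{ECE}(\hat{\boldsymbol\alpha})\le C\Big(\frac Kn+\sqrt{\frac Mn}\Big),\qquad \mathbb E\,\mathrm{Err}(\hat{\boldsymbol\alpha})\le C\sqrt{\frac Kn}$$
on every realizable distribution, even with $L=\infty$.

Under (3.1), with fixed $M$ and $\Gamma=\infty$, the sample complexity for small ECE $\varepsilon$ is therefore
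$$\Theta\big(K/\varepsilon+1/\varepsilon^2\big),$$
whereas NLL fits and separable methods need $\Omega(K/\varepsilon^2)$ samples. Up to $\sqrt n$ unrelated temperatures can be fitted with the same order of ECE as one.

Letting $M\to\infty$ in Theorem 3.1 shows that, for $\Gamma=\infty$, no rule beats $\sqrt{K/n}$ in unbinned ECE or in $\mathrm{Err}$. The improvement is thus specific to pooled bins. For fixed $M$, Algorithm 1 is rate-optimal for ECE and $\mathrm{Err}$ simultaneously.

## 5 Conclusions

For realizable problems with a fixed number of bins, coupling the classes reduces the class-dependent part of the worst-case ECE from $\sqrt{K/n}$ to $K/n$, and no rule does better. Two questions remain open. One is the factor $\sqrt{\log M}$ between our bounds on the third term of $R_M$. The other is the optimal rate under a prescribed small amount of misspecification.

## A Proofs of Main Theorems

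### A.1 Preliminaries for the Lower Bounds

Let $\ell=\log(K-1)$ and $\sigma(t)=1/(1+e^{-t})$. Write $\alpha=(\ell+2+u)/L$ and call $u$ the *shift*. By (3.1), shifts in $[-1,1]$ give parameters in $[0,\alpha_+]$. True shifts in $[-\gamma,\gamma]$ satisfy the heterogeneity constraint.

A *probe* of class $k$ with *offset* $v$ is the input $L\lambda_ve_k$, where $\lambda_v=(\ell+v)/(\ell+2)$. We use only $v\in[1,2]$, or $|v|\le2$ when $K\ge405$ (so that $\ell\ge6$). In both cases $\lambda_v\in[1/2,1]$. The confidence of the probe at shift $u$ is
$$q_v(u)=\sigma(v+\lambda_vu).$$
Its *residual* is its confidence minus its true accuracy.

We use three bin boundaries:
$$\tau_1=\frac{\lfloor M/4\rfloor}M\in\Big[\frac17,\frac14\Big],\qquad\tau_2=\frac{\lfloor M/2\rfloor}M\in\Big[\frac25,\frac12\Big],\qquad\tau_3=1-\tau_1.$$
Put $v_3=\sigma^{-1}(\tau_3)\in[\log3,\log6]$.

Suppose the class probabilities are fixed and the law within class $k$ depends only on a sign $\xi_k$. Let the signs be independent and uniform. Write $\bar\xi_k$ for the posterior mean given the sample and the rule's randomness. If the two laws of class $k$ have KL divergence $O(\beta^2)$, then
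$$\mathbb E|\bar\xi_k|\lesssim\beta\sqrt{n\pi_k}.\tag{A.1}$$
Indeed, the left side is the total variation distance between the sample laws given $\xi_k=1$ and $\xi_k=-1$. Convexity, the chain rule and Pinsker's inequality give the bound.

In each construction, $c_0$ is a sufficiently small absolute constant, chosen last.

### A.2 Proof of Theorem 3.1

It suffices to prove a lower bound for each of the three terms.

**The first term.** Put all mass on one probe with offset $1$. Give every class the same true shift $\xi\delta$, where $\xi$ is a uniform sign and $\delta=c_0/\sqrt n$. Whatever the output, the ECE is at least $c\delta$ for one of the two signs. That sign has posterior probability at least $(1-|\bar\xi|)/2$. By (A.1), $\mathbb E\,\mathrm{ECE}\gtrsim1/\sqrt n$.

**The second term.** We may assume $K\ge405$, since otherwise the first term dominates. Set
$$\beta=c_0\sqrt{K/n},\qquad\delta=\min\{\gamma,c_0\beta\},\qquad v_2=v_3-\tfrac1{10},\qquad v_1=-v_2,$$
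and abbreviate $q_j=q_{v_j}$. The classes are equally likely. Class $k$ has true shift $\xi_k\delta$ and three probes, with offsets $v_1,v_2,v_3$ and conditional masses
$$(1-A\beta)\frac{1-\xi_k\beta}2,\qquad(1-A\beta)\frac{1+\xi_k\beta}2,\qquad A\beta.$$
The constant $A$ is chosen below. The two laws of a class have KL divergence $O(\beta^2)$, so $\mathbb E|\bar\xi_k|\le Cc_0$.

Define a function that is constant on bins:
$$w(p)=\begin{cases}-W,&p\le\tau_1,\\ 1/q_1'(0),&\tau_1<p\le\tau_2,\\ -1/q_2'(0),&\tau_2<p\le\tau_3,\\ W,&p>\tau_3.\end{cases}$$
The two middle values have magnitude $\asymp1$, and $W$ is a larger constant. Then
$$W\cdot\mathrm{ECE}\ge\frac1K\sum_k\mathbb E_k\big[w(\hat P)(\hat P-\mathbf 1\{Y=\hat Y\})\big].\tag{A.2}$$
Call the $k$th expectation the *score* of class $k$. Fix a class with sign $\xi$ and output shift $u$. Its first two probes contribute $(1-A\beta)S$ to the score, where
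$$S=\frac{1-\xi\beta}2\,w(q_1(u))\big(q_1(u)-q_1(\xi\delta)\big)+\frac{1+\xi\beta}2\,w(q_2(u))\big(q_2(u)-q_2(\xi\delta)\big).$$

*Case 1: $q_2(u)>\tau_3$ or $q_1(u)\le\tau_1$.* Take $\delta\le1/20$ and $\beta\le1/2$.

If $q_2(u)>\tau_3$, then $u>1/10$. Probe 2 has residual at least $c$ and weight $W$. Probe 1 has a positive residual and weight at least $-C$.

If $q_1(u)\le\tau_1$, then $u\le-1/10$. Probe 1 has residual at most $-c$ and weight $-W$. Probe 2 has a negative residual and weight at most $C$.

In both situations $S\ge cW-C$. Fix $W$ so that $S\ge1$. The score is then at least $1-A\beta-AW\beta\ge1/2$.

*Case 2: $q_1(u)>\tau_1$ and $q_2(u)\le\tau_3$.* Here $|u|\le1/5$. On $[-1/5,1/5]$ we have $q_1<2/5$ and $q_2,q_3>1/2$. Hence probes 1 and 2 receive the second and third values of $w$, respectively. Also, $q_1$ is convex and $q_2$ is concave on this interval.

Put $Q_j(u)=(q_j(u)-q_j(0))/q_j'(0)$, $D=Q_1-Q_2$ and $T=Q_1+Q_2$. Then
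$$2S=D(u)-D(\xi\delta)-\xi\beta\big(T(u)-T(\xi\delta)\big).$$
Convexity and concavity give $Q_1(u)\ge u\ge Q_2(u)$, so $D(u)\ge0$. Since $Q_j(t)=t+O(t^2)$,
$$S\ge\beta\delta-C\delta^2-C_1\beta|u|.$$

The third probe removes the last term. We have $q_3(0)=\tau_3$, and $w$ changes from negative to positive at $\tau_3$. Therefore $w(q_3(u))(q_3(u)-\tau_3)\ge c_1|u|$. The posterior mean of $q_3(\xi\delta)-\tau_3$ has magnitude at most $\delta|\bar\xi|+\delta^2$. So the posterior mean contribution of probe 3 is at least
$$A\beta\big(c_1|u|-W\delta|\bar\xi|-W\delta^2\big).$$
Choose $A=C_1/c_1$.

Since $\delta\le c_0\beta$, in both cases the posterior mean score is at least $\beta\delta(1/2-AW|\bar\xi|)$. Its expectation is at least $\beta\delta/4$. By (A.2),
$$\mathbb E\,\mathrm{ECE}\gtrsim\beta\delta\asymp\sqrt{K/n}\,\min\{\gamma,\sqrt{K/n}\}.$$

**The third term.** Fix $c_2\in(0,1)$ such that $c_2\le q_v'(u)\le1$ for all $v\in[1,2]$ and $|u|\le4$. Put
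$$J=\lceil4\log_2M\rceil,\qquad G=\min\{K,\lfloor c_3M/\log M\rfloor\},$$
where $c_3$ is a small constant. If $G<405$, the first term dominates. Otherwise use $G$ equally likely classes, each uniform on $J$ probes with offsets in $[1,2]$.

*Claim.* The offsets can be chosen so that any $s$ classes, under any shifts in $[-4,4]$, occupy at least $(1-c_2/4)sJ$ distinct bins.

To prove the claim, draw the offsets independently and uniformly. For fixed $|u|\le4$, the quantity $v+\lambda_vu$ is bounded, and its derivative in $v$ is $1+u/(\ell+2)\ge1/2$. Hence $q_v(u)$ has density at most $C$.

Fix $s$ classes and shifts in $[-4,4]\cap M^{-1}\mathbb Z$. Reveal their probes one at a time. Call a probe *crowded* if its confidence is within $2/M$ of an earlier one. This event has conditional probability at most $CGJ/M$. For small $c_3$, the probability of at least $c_2sJ/4$ crowded probes is therefore at most
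$$2^{sJ}(CGJ/M)^{c_2sJ/4}\le2^{-sJ}\le M^{-4s}.$$
There are at most $(9M^2)^s$ choices of classes and grid shifts, and $\sum_{s\ge1}(9/M^2)^s<1$. So some offsets work for all these choices. Rounding an arbitrary shift to the grid moves each confidence by at most $1/(8M)$. Probes that are uncrowded after rounding thus occupy distinct bins before rounding. This proves the claim.

Give class $k\le G$ the true shift $\xi_k\delta$, where $\delta=\min\{\gamma,c_0\sqrt{G/n}\}\le1/4$. Let $u_k$ be its output shift and put $g_k=|u_k-\xi_k\delta|$. Call the class *far* if $|u_k|>4$, and *near* otherwise. Let $\varphi$ be the fraction of far classes.

All true accuracies lie in $[\sigma(3/4),\sigma(9/4)]$. Probes of far classes have confidence at most $1/2$ or at least $\sigma(3)$. Since $M\ge405$, all residuals in a bin containing such a probe have the same sign and magnitude at least $c$. Hence $\mathrm{ECE}\ge c\varphi$.

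Order the near classes so that $g_1\ge g_2\ge\cdots$, and list their probes class by class. Let $o_k$ count the probes of class $k$ that are not first in their bin. The claim gives $\sum_{k\le s}o_k\le c_2sJ/4$ for every $s$. Summation by parts yields $\sum o_kg_k\le(c_2J/4)\sum g_k$.

Each residual of a near class $k$ has magnitude in $[c_2g_k,g_k]$. In each bin, keep the first such residual and subtract the magnitudes of all the others. This gives
$$\mathrm{ECE}\ge\frac1{GJ}\sum_{k\text{ near}}g_k\big(c_2(J-o_k)-o_k\big)-\varphi\ge\frac{c_2}{2G}\sum_{k\text{ near}}g_k-\varphi.$$
Together with $\mathrm{ECE}\ge c\varphi$, we obtain $\mathrm{ECE}\gtrsim G^{-1}\sum_{k\le G}\min\{1,g_k\}$. For every output, $g_k\ge\delta$ for at least one sign. By (A.1), $\mathbb E\,\mathrm{ECE}\gtrsim\delta$. ∎

### A.3 Proof of Theorem 3.2

In both parts the classes are equally likely and each has one probe. Let $P_k$ be the output confidence on that probe. Put $m_k=|\mathcal S_k|$ and $\nu=n/K\ge1$. If every true accuracy equals the boundary $\tau_3$, no bin contains residuals of opposite signs, so
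$$\mathrm{ECE}=\frac1K\sum_k|P_k-\tau_3|.\tag{A.3}$$

**(a)** Let $g=\min\{\gamma,1/20\}$. Split the classes into three groups of size at least $K/5$, with true shifts $-g$, $0$ and $g$. By continuity, we can choose offsets in $[1,2]$ that make every true accuracy equal to $\tau_3$.

Express the common interval in shifts. If it does not contain $[-g/2,g/2]$, then every class in one of the outer groups has $|P_k-\tau_3|\gtrsim g$.

Otherwise, consider a middle class with $m_k\ge1$. Either its fitted shift has magnitude at least $g/2$, or it is a stationary point of the NLL. In the latter case $P_k$ equals the empirical accuracy $\hat a_k$.

So for every interval, (A.3) gives
$$\mathrm{ECE}\gtrsim\frac1K\sum_{k\text{ middle},\ m_k\ge1}\min\{g,|\hat a_k-\tau_3|\}.$$
We have $\mathbb P(1\le m_k\le4\nu)\ge1-e^{-1}-1/4$. Given $m_k\ge1$, the Paley–Zygmund inequality gives $|\hat a_k-\tau_3|\ge c/\sqrt{m_k}$ with probability at least $c$. Taking expectations proves (a).

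**(b)** Give every probe the offset $v_3$, and let $\delta=1/(2\sqrt\nu)$. Consider three distributions, indexed by $j=0,1,2$, in which all classes have true shift $j\delta$. They belong to $\mathcal P_0$. Write their accuracies as $\tau_3+s_j$, so that $s_0=0$ and $c\delta\le s_1\le s_2\le\delta$.

Suppose the expected ECE is at most $\varepsilon$ under all three. Put $F_k=(P_k-\tau_3)_+$, and let $x_j$ be the expectation of $K^{-1}\sum_kF_k$ under distribution $j$. Summing residuals over the bins above $\tau_3$ gives
$$x_0\le\varepsilon,\qquad x_2\le\delta+\varepsilon.$$
Summing over all bins gives $x_1\ge s_1-\varepsilon$.

The law of $m_k$ is the same under all three distributions. Given $m_k=m$, let $\Lambda_j$ be the probability mass function of the labels in $\mathcal S_k$. These are three equally spaced members of an exponential family. In the shift parameter, the log-partition function of one label has second derivative at most $1$. Hence
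$$\Lambda_1\le e^{m\delta^2/2}\sqrt{\Lambda_0\Lambda_2}.$$
Choose an absolute constant $B\ge e^2$ so large that $\mathbb P(m_k>B\nu)\le e^{-B\nu}\le s_1/2$ for all $\nu\ge1$. The variable $F_k\in[0,1]$ depends on the data only through $\mathcal S_k$. Splitting on the event $m_k\le B\nu$ and applying Cauchy–Schwarz gives
$$x_1\le s_1/2+e^{B/8}\sqrt{x_0x_2}.$$
Therefore $s_1/2\le\varepsilon+C\sqrt{\varepsilon(\delta+\varepsilon)}$, which forces $\varepsilon\gtrsim\delta$. ∎

### A.4 Proof of Theorem 3.3

If $K$ is below an absolute constant, the first construction in A.2 suffices. Otherwise set
$$\delta=c_0\sqrt{K/n},\qquad s=\tau_3-q_{v_3}(-\delta)\asymp\delta,\qquad\beta=s/4.$$
Class 1 has mass $\beta$, the single input $(\ell+v_3)e_1/\alpha_+$, and label $Y=1$. This input has norm at most $L$. Its confidence is at most $\tau_3$, with equality at $\alpha_+$. Every other class has mass $\pi=(1-\beta)/(K-1)$, one probe with offset $v_3$, and true shift $\xi_k\delta$.

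Let $P_k$ be the output confidence of class $k$. Summing over the bins at or below $\tau_3$ gives
$$\mathrm{ECE}(\hat{\boldsymbol\alpha})\ge\beta(1-\tau_3)+\pi\sum_{k\ge2}\big(q_{v_3}(\xi_k\delta)-\tau_3\big)\mathbf 1\{P_k\le\tau_3\}.$$
By (A.1), the expectation is at least $\beta/7-Cc_0\delta-\delta^2\ge\beta/14$.

For comparison, take $\alpha_1=\alpha_+$, and put $j=\lfloor\beta(1-\tau_3)/(\pi s)\rfloor\le(K-1)/8$. Assign shift $0$ to $j$ classes with negative signs, and give the remaining classes their true shifts. All nonzero residuals then lie in one bin, and the ECE is
$$|j\pi s-\beta(1-\tau_3)|\le\pi s.$$
By Chebyshev's inequality, there are enough negative signs except with probability $O(1/K)$. An ECE of at most $\beta$ is always attainable. Thus $\mathbb E\inf_{\boldsymbol\alpha}\mathrm{ECE}\lesssim\beta/K$, and the expected excess is at least $\beta/28$ for large $K$. ∎

### A.5 Proof of Theorem 4.1

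We begin with two lemmas. Write
$$h_x(a,b)=1-\sum_j\sqrt{f_a(x)_jf_b(x)_j}$$
for the squared Hellinger distance. Its square root satisfies the triangle inequality. The usual comparison with total variation gives
$$|p_a(x)-p_b(x)|^2\le2h_x(a,b).\tag{A.4}$$
The first lemma shows that the error of linear interpolation is of order $h_x$, rather than $\sqrt{h_x}$.

**Lemma A.1.** The confidence $p_\alpha(x)$ is nondecreasing in $\alpha$. The quantity $h_x(a,b)$ is nondecreasing as $[a,b]$ expands, and is at most $\|x\|_2^2(b-a)^2/8$. For $s\in[0,1]$,
$$\big|p_{(1-s)a+sb}(x)-(1-s)p_a(x)-sp_b(x)\big|\le3h_x(a,b).\tag{A.5}$$

**Proof.** Let $A(\alpha)=\log\sum_je^{\alpha x_j}$. Then $h_x=1-e^{-G}$, where
$$G=\frac{A(a)+A(b)}2-A\Big(\frac{a+b}2\Big).$$
The derivative $A''$ is the variance of the logits under $f_\alpha(x)$, so $0\le A''\le\|x\|_2^2$. This gives both assertions about $h_x$. Moreover,
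$$p'=p\,(x_{\hat Y}-A')\ge0,\qquad p''=p\,(x_{\hat Y}-A')^2-pA''.$$
Both terms in the expression for $p''$ lie in $[0,A'']$. Hence $A+p$ and $A-p$ are convex, and the interpolation error of $p$ is at most that of $A$.

The interpolation error of $A$ is nonnegative and concave in $s$, and equals $G$ at $s=1/2$. It is therefore at most $2G$. So the left side of (A.5) is at most $\min\{1,2G\}\le3(1-e^{-G})$. ∎

For the next lemma, fix a class, condition on its sample count $m=N-1$, and drop the index $k$. Let $\Delta,V,[a,b],d$ be defined as for a large class, and put $H=\mathbb E_kh_X$.

**Lemma A.2.** There is a random variable $Z\ge1$ with $\mathbb E[Z^2\mid m]\le C$ such that $V(\theta)\le Z$ and, for all $\alpha\in[0,\alpha_+]$,
$$H(\theta,\alpha)\le\frac{Z+\Delta(\alpha)}N,\tag{A.6}$$
$$\mathbb E_k\big|p_\alpha-p_\theta-(\alpha-\theta)d\big|\le\frac{18V(\alpha)^2+30Z^2}N.\tag{A.7}$$
Also, $|\alpha^1-\theta|\le(b-a)Z$.

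**Proof.** Let $\mathcal L$ be the summed NLL, which is convex.

*The likelihood at $\theta$.* Condition on the inputs. By Markov's inequality for the likelihood ratio, each event $\{\mathcal L(\theta)-\mathcal L(\alpha)>t\}$ has probability at most $e^{-t}$. For $\alpha>\theta$, these events are upper half-lines in the finitely valued statistic $\sum_i(X_i)_{Y_i}$, so they are nested. For $\alpha<\theta$ they are lower half-lines, and again nested. Hence $\mathbb P(\Delta(\theta)>t)\le2e^{-t}$.

*The Hellinger bound.* On each side of $\theta$, and for each integer $j\ge0$ for which it exists, take the closest point $\beta\in[0,\alpha_+]$ with $mH(\theta,\beta)=j$. These points are deterministic given $m$. Let $U$ be the sum over them of
$$\exp\big((j+\mathcal L(\theta)-\mathcal L(\beta))/2\big).$$
Since $\mathbb E\,e^{(\mathcal L(\theta)-\mathcal L(\beta))/2}=(1-H(\theta,\beta))^m\le e^{-j}$, we have $\mathbb EU<6$. The terms with $j=0$ give $U\ge1$.

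Given $\alpha$, take $j=\lfloor mH(\theta,\alpha)\rfloor$. By continuity, the corresponding $\beta$ lies between $\theta$ and $\alpha$. Convexity gives $\mathcal L(\beta)-\mathcal L(\theta)\le\Delta(\alpha)$, and so $j\le2\log U+\Delta(\alpha)$. Since $NH(\theta,\alpha)\le j+2$, inequality (A.6) holds with
$$Z=2+2\log U+\Delta(\theta).$$
This variable has exponential tails with absolute constants, and $V(\theta)\le Z$.

*The linearization.* Let $[a',b']$ be the convex hull of $[a,b]\cup\{\alpha\}$. We claim that
$$b'-a'\le(b-a)V(\alpha).\tag{A.8}$$
If $\alpha>b$, then $\Delta(b)=1$ and $\Delta(\alpha^1)=0$, so convexity gives
$$\Delta(\alpha)\ge\frac{\alpha-\alpha^1}{b-\alpha^1}\ge\frac{\alpha-a}{b-a}.$$
The case $\alpha<a$ is symmetric, and the remaining case is trivial. Taking $\alpha=\theta$ in (A.8) proves the last assertion of the lemma.

Put $\omega_\alpha=p_\alpha-p_a-(\alpha-a)d$. Apply (A.5) on $[a',b']$ at the middle one of the points $a,b,\alpha$. Multiplying by $(b'-a')/(b-a)$ and using (A.8) gives
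$$|\omega_\alpha(x)|\le3V(\alpha)\,h_x(a',b').$$
The triangle inequality and (A.6) give $H(a',b')\le4(Z+V(\alpha))/N$. Hence
$$\mathbb E_k|\omega_\alpha|\le\frac{12V(\alpha)(Z+V(\alpha))}N\le\frac{18V(\alpha)^2+6Z^2}N.$$
At $\alpha=\theta$ this is at most $24Z^2/N$. The expression in (A.7) is $\omega_\alpha-\omega_\theta$, so (A.7) follows. ∎

We now analyze Algorithm 1. Taking $n$ to be the size of each half changes only the constants. Classes with $\pi_k=0$ can be ignored.

**The shared parameter.** Let $F(\alpha)=\mathbb E[p_\alpha(X)-\mathbf 1\{Y=\hat Y\}]$, and let $\hat F$ be its empirical version. Both are continuous and nondecreasing, and $F$ has a zero in $[\min_k\theta_k,\max_k\theta_k]$.

Fix $t>0$. If $F(\tilde\alpha)>t$, then $\hat F<0$ at a fixed point where $F=t$. If $F(\tilde\alpha)<-t$, then $\hat F\ge0$ at a fixed point where $F=-t$. Hoeffding's inequality bounds each probability by $e^{-nt^2/2}$. Thus $\mathbb E|F(\tilde\alpha)|\lesssim1/\sqrt n$.

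Let $\theta_k'$ be the projection of $\theta_k$ onto $I_k$, and put $\kappa=\mathrm{Err}(\boldsymbol\theta')$. If $\tilde\alpha\in[\min_k\theta_k,\max_k\theta_k]$, then $\kappa=0$, and Lemma A.1 with (A.4) gives $\mathrm{Err}(\tilde\alpha,\dots,\tilde\alpha)\le\gamma$. Otherwise all $\theta_k$ lie on one side of $\tilde\alpha$, so $\kappa\le\mathrm{Err}(\tilde\alpha,\dots,\tilde\alpha)=|F(\tilde\alpha)|$. Therefore
$$\mathbb E\kappa\lesssim1/\sqrt n,\qquad\mathbb E\,\mathrm{Err}(\tilde\alpha,\dots,\tilde\alpha)\lesssim\gamma+1/\sqrt n.\tag{A.9}$$
The second bound also holds for $\Gamma=0$.

**What the penalty controls.** Put $\rho_k=n\pi_k/N_k$ and $D_k(\alpha)=\mathbb E_k|p_\alpha-p_{\theta_k'}|$. We claim that, for all $\alpha\in I_k$,
$$\mathbb E_k\big|p_\alpha-p_{\theta_k'}-(\alpha-\theta_k')d_k\big|+n\zeta\pi_kD_k(\alpha)^2\le\psi_k(\alpha)+\chi_k,\tag{A.10}$$
where
$$\chi_k=\begin{cases}30Z_k^2/N_k+\zeta(2\rho_k^2+Z_k^2),&k\text{ large},\\ 12\gamma^2+4\zeta\rho_k,&k\text{ small}.\end{cases}$$

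For a large class, $\theta_k'=\theta_k$, and (A.7) bounds the first term. By (A.4) and (A.6), the second term is at most
$$2\zeta\rho_k(Z_k+V_k)\le\zeta(2\rho_k^2+Z_k^2+V_k^2).$$
For a small class, $h_x(a_k,b_k)\le2\gamma^2$. Two applications of (A.5) bound the first term by $12\gamma^2$, and $D_k^2\le4\gamma^2\le4/N_k$. This proves (A.10).

**The bin weights.** Condition on the first sample through (A.13). Let $\mu(\boldsymbol\alpha)\in\mathbb R^M$ be the vector of population bin residuals, so that $\mathrm{ECE}=\|\mu\|_1$. Writing $i(p)$ for the bin index of $p$, define
$$\mu_k'(\alpha)=\pi_k\,\mathbb E_k\big[(p_\alpha-p_{\theta_k'})\,e_{i(p_\alpha)}\big],\qquad\mu'(\boldsymbol\alpha)=\sum_k\mu_k'(\alpha_k).$$
Then $\|\mu-\mu'\|_1\le\kappa$ and $\|\mu_k'(\alpha)\|_2\le\pi_kD_k(\alpha)$.

Since $\|r_t\|_2\le1$, telescoping $\|w^t-w\|_2^2$ gives, for every $w\in[-1,1]^M$,
$$\sum_t\langle w-w^t,r_t\rangle\le\frac M{2\zeta}+\frac{n\zeta}2=n\zeta.$$
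Thus $\|\sum_tr_t\|_1\le\sum_t\langle w^t,r_t\rangle+n\zeta$.

Given the past, $r_t$ has mean $\mu(\boldsymbol\alpha^t)$. Orthogonality of martingale differences gives $\mathbb E\|\sum_t(r_t-\mu(\boldsymbol\alpha^t))\|_1\le\sqrt{Mn}=n\zeta$. For $\bar\mu'=n^{-1}\sum_t\mu'(\boldsymbol\alpha^t)$, we conclude that
$$\mathbb E\|\bar\mu'\|_1\le2\kappa+2\zeta+\frac1n\sum_t\mathbb E\langle w^t,\mu'(\boldsymbol\alpha^t)\rangle.\tag{A.11}$$

**The rounding.** Given all iterates, the vectors $\mu_k'(\hat\alpha_k)$ are independent, and their sum has mean $\bar\mu'$. Put $Q=n^{-1}\sum_{t,k}\pi_k^2D_k(\alpha_k^t)^2$. Taking expectation over the rounding alone,
$$\mathbb E\|\mu'(\hat{\boldsymbol\alpha})-\bar\mu'\|_1\le\sqrt{MQ}\le\zeta+n\zeta Q.$$

Let $g_t=w_i^td_k(X_t)$ be the coefficient used at step $t$. Its conditional mean given the past and $\hat Y_t=k$ is $\mathbb E_k[w^t_{i(p_{\alpha_k^t})}d_k]$. Combine the rounding bound with (A.10) and (A.11), and add $\mathbb E\sum_k\pi_k\psi_k(\hat\alpha_k)$ to both sides. This gives
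$$\begin{aligned}\mathbb E\Big[\mathrm{ECE}(\hat{\boldsymbol\alpha})+\sum_k\pi_k\psi_k(\hat\alpha_k)\Big]\le{}&3\kappa+3\zeta+\sum_k\pi_k\chi_k\\&+\frac1n\,\mathbb E\sum_k\sum_{t:\hat Y_t=k}\big[g_t(\alpha_k^t-\theta_k')+2\psi_k(\alpha_k^t)\big].\end{aligned}\tag{A.12}$$

**The temperature updates.** Each $\psi_k$ is convex. When $\hat Y_t=k$, optimality of the proximal step and Young's inequality give
$$g_t(\alpha_k^t-\theta_k')+2\psi_k(\alpha_k^{t+1})-2\psi_k(\theta_k')\le\frac{(\alpha_k^t-\theta_k')^2-(\alpha_k^{t+1}-\theta_k')^2}{2\eta_k}+\frac{\eta_kg_t^2}2.$$
Sum over the steps of class $k$. Because $\alpha_k^1$ minimizes $\psi_k$, the sum of $\psi_k(\alpha_k^t)$ over these steps is at most the sum of $\psi_k(\alpha_k^{t+1})$. Hence the right side of (A.12) is at most $3\kappa+3\zeta+\sum_k\Phi_k$, where
$$\Phi_k=\pi_k\Big(\chi_k+2\psi_k(\theta_k')+\frac{\eta_k}2\,\mathbb E_kd_k^2\Big)+\frac{(\alpha_k^1-\theta_k')^2}{2n\eta_k}.\tag{A.13}$$

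**Summing over classes.** For a large class, Lemma A.2 gives
$$\psi_k(\theta_k)\le\Big(\frac{18}{N_k}+\zeta\Big)Z_k^2,\qquad\eta_k\mathbb E_kd_k^2\le2H(a_k,b_k)\le\frac{16Z_k}{N_k},\qquad\frac{(\alpha_k^1-\theta_k)^2}{\eta_k}\le Z_k^2.$$
For a small class,
$$\gamma^2\le\frac\gamma{\sqrt{N_k}},\qquad\eta_k\mathbb E_kd_k^2\le\frac{4\gamma}{\sqrt{N_k}},\qquad\frac{(\alpha_k^1-\theta_k')^2}{\eta_k}\le\gamma\sqrt{N_k}.$$
Set $Z_k=1$ for small classes. In both cases,
$$\Phi_k\lesssim\frac{Z_k^2(1+\rho_k)}n\min\{1,\gamma\sqrt{N_k}\}+\zeta\pi_k(Z_k^2+\rho_k^2).$$

Since $N_k-1$ is binomial, $\mathbb E[1/(N_k(N_k+1))]\le(n\pi_k)^{-2}$, and hence $\mathbb E\rho_k^2\le2$. Also, $\mathbb E[Z_k^2\mid N_k]\le C$ and $\sum_kN_k=n+K\lesssim n$. Bounding the minimum by $1$, the first terms have total expectation $O(K/n)$. Bounding it by $\gamma\sqrt{N_k}$ and applying Cauchy–Schwarz gives $O(\gamma\sqrt{K/n})$ instead. Together with (A.9), this proves
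$$\mathbb E\Big[\mathrm{ECE}(\hat{\boldsymbol\alpha})+\sum_k\pi_k\psi_k(\hat\alpha_k)\Big]\lesssim\sqrt{\frac Kn}\min\Big\{\gamma,\sqrt{\frac Kn}\Big\}+\sqrt{\frac Mn}.\tag{A.14}$$

**Part (b).** When $\Gamma=\infty$, every class is large and the bound $L$ is never used. The ECE bound follows from (A.14).

Write $\hat V_k=V_k(\hat\alpha_k)$. By (A.4) and (A.6),
$$\mathrm{Err}(\hat{\boldsymbol\alpha})\lesssim\sum_k\pi_k\sqrt{Z_k/N_k}+\sum_k\pi_k\sqrt{\hat V_k/N_k}.$$
Since $\mathbb E\sum_k\pi_k/N_k\lesssim K/n$, the first sum has expectation $O(\sqrt{K/n})$. For the second, (A.14) and $\hat V_k\ge1$ give
$$\mathbb E\sum_k\pi_k(1/N_k+\zeta)\hat V_k\lesssim K/n+\zeta.$$
If $\zeta\le K/n$, then $\mathbb E\sum_k\pi_k\hat V_k/N_k\lesssim K/n$. Otherwise $\mathbb E\sum_k\pi_k\hat V_k\lesssim1$. In either case Cauchy–Schwarz bounds the expectation of the second sum by $O(\sqrt{K/n})$.

**Part (a).** If $\gamma\le\sqrt{\min\{K,M\}/n}$, output $\tilde\alpha$ for every class and use (A.9). Otherwise, if $K\le M$, use part (b) and $\mathrm{ECE}\le\mathrm{Err}$. In the remaining case, run Algorithm 1 and use (A.14). Each of these bounds is $O(R_M)$. ∎
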